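# MINIMAXITY OF REGULARIZATION WHEN THE ERROR PROCESS IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A function in a Sobolev-type Hilbert ball of known radius δ, enlarged by a finite dimensional linear model, is observed once with additive error. We construct an estimator of its value at an interior point that uses no information about the error. For every strictly stationary error with mean zero and finite variance, its mean absolute error is at most C(r + r²/δ). Here r² is the minimax linear risk when the covariance is known and the data are restricted to a fixed window strictly inside the half record. The constant does not depend on the error, and the second term is absent if there is no linear model. The bound follows from an inequality that holds for each individual error path.

For the nearly linear model on an interval we prove four converses. The fraction one half cannot be increased, and the term r²/δ cannot be removed. Stationarity of the covariance alone is not enough. The result fails for L_p balls with 1 < p < 2.

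KEY WORDS AND PHRASES: Correlated errors, Hankel operators, method of regularization, minimaxity, oracle inequalities, stationary processes.

AMS Subject Classification: Primary 62G08, 62M10; Secondary 62C20, 60G35.

## 1 Introduction

Consider one record $Y(t)=f(t)+\varepsilon(t)$, $0<t<1$, where $\int_0^1 f''^2\le\delta^2$ and $\varepsilon$ has mean zero. Extending a theorem of Speckman (1979), Li (1981) proved that the method of regularization (MOR) yields the minimax linear estimator of $f(t)$. The method requires $\delta$ and the covariance kernel of $\varepsilon$. Li took the kernel as given up to a factor $\sigma^2$, and left open how to choose $\delta^2/\sigma^2$ from the data. But the shape of the kernel is seldom known either, and one path on a bounded interval does not in general determine it. We show that for stationary errors and interior points, knowledge of $\delta$ is enough.

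For a compact interval $I$ containing 0, put

$$
r(I)^2=\inf_q\ \sup_f\ E\Big(\int Y(t+x)\,q(dx)-f(t)\Big)^2, \tag{1.1}
$$

where $q$ ranges over signed measures on $I$. Under Li's assumptions this is the risk of the MOR that knows the kernel and observes $t+I$. If the error is also Gaussian, it is at most 1.25 times the minimax risk among all estimators with that information (Donoho (1994)).

Suppose that $t+2I\subset(0,1)$. We construct one estimator $\hat f(t)$ such that

$$
E\,\sup_f|\hat f(t)-f(t)|\le C\,\{r(I)+r(I)^2/\delta\} \tag{1.2}
$$

for **every** strictly stationary error with mean zero and finite variance. The constant depends only on $t$ and $I$. We assume no mixing, ergodicity or spectral density, and we place no restriction on the competing filter $q$. When $r(I)\le\delta$, the bound is a constant times $r(I)$. Section 2 proves the result for random fields and for general translation invariant smoothness norms.

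Section 3 shows that the form of (1.2) is forced. In particular, if $I$ is longer than half the record, $r(I)$ can be arbitrarily small while every estimator makes arbitrarily large errors. Li found that the existence of the MOR solution depends on more than two moments of the error. The same is true here: an unknown covariance can be handled for a family of Gaussian errors, and not for another family with the same kernels.

Cross-validation is known to break down under correlation (Altman (1990), Hart (1991)). Remedies are reviewed by Opsomer, Wang and Yang (2001); see also Hall, Lahiri and Polzehl (1995) and Krivobokova et al. (2022). These methods do not need $\delta$, but they restrict the covariance and their guarantees are asymptotic.

Closer to our method are Juditsky and Nemirovski (2009) and Ostrovskii (2024). They treat the reverse problem, in which the noise is white and the signal has an unknown shift invariant structure, and their bounds carry logarithmic factors. We owe to their work the idea of commuting two filters. Filters built from a sample covariance go back to Capon (1969). Averaging a Hankel matrix along its antidiagonals is standard in singular spectrum analysis (Golyandina, Nekrutkin and Zhigljavsky (2001)).

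Our estimator is the MOR with the sample kernel of the residuals from a pilot fit. That kernel need not be close to the true one. The main new step is Lemma 2.3, which shows that all pilot fits with a small empirical risk lead to nearly the same answer.

## 2 Main Result

We work in $\mathbb R^d$. Let $\mathbb B(a)$ be the open ball of radius $a$ about 0, and let $\ell_a$ be the unit mass at $a$. The Fourier transform is $\hat g(\omega)=\int g(x)e^{-i\omega\cdot x}dx$, and frequency integrals include the factor $(2\pi)^{-d}$. Let $w$ be continuous, even, positive and integrable, and suppose that for some $\kappa$

$$
w(\omega+\xi)\le\kappa(1+|\xi|)^\kappa w(\omega)\quad\text{for all }\omega,\xi. \tag{2.1}
$$

Let $\mathcal H$ be the space of real functions with $\|g\|^2=\int|\hat g|^2/w<\infty$. Its dual norm is $\|z\|_*^2=\int|\hat z|^2w$. All Sobolev spaces of order greater than $d/2$ are included. By (2.1), each $\phi\in C_c^\infty$ belongs to $\mathcal H$ and satisfies

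$$
|\hat\phi|^2\le C_\phi w,\qquad |\hat\phi|^2*w\le C_\phi w. \tag{2.2}
$$

Let $\mathcal P$ be a finite dimensional translation invariant space of real analytic functions, with a norm $|\cdot|$. We observe $Y=f+\varepsilon$ on an open set $\Omega$, where

$$
f\in F=\{p+g:\ p\in\mathcal P,\ \|g\|\le\delta\}. \tag{2.3}
$$

The error may be a Schwartz distribution, so white noise is allowed.

Fix a compact set $I\ni0$ and a number $\eta>0$. Call $t$ *admissible* if $t+I+I+\mathbb B(8\eta)\subset\Omega$. A *filter* is a finite signed measure $q$ on $I$ with $\int p\,dq=p(0)$ for all $p\in\mathcal P$. Its maximum bias over $F$ is $b(q)=\delta\|\ell_0-q\|_*$. Write

$$
(z\star y)(v)=\int z(u)\,y(u+v)\,du,
$$

so that $(z_1*z_2)\star y=z_1\star(z_2\star y)$. Constants $C$ depend only on $d,w,\mathcal P,I,\eta$. Dividing the data by $\delta$, we take $\delta=1$ in the construction and the proofs.

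Put

$$
U=I+\mathbb B(3\eta),\qquad W=I+\mathbb B(6\eta),\qquad O=I+I+\mathbb B(7\eta).
$$

Let $\mathcal D=C_c^\infty(U)$ and let $\mathcal G$ be its completion under $\|\cdot\|_*$. This space contains $\ell_a$ for $a\in U$, and $a\mapsto\ell_a$ is continuous.

For a real distribution $y$ on $O$, define an operator from $\mathcal G$ to $L_2(U)$ by $H_yz=(z\star y)|_U$, $z\in\mathcal D$. For $c\in\mathcal D$ we have $\int c\,(z\star y)=\int z\,(c\star y)$, and $c\star y$ is smooth near $\bar U$. Hence $c$ is in the domain of $H_y^*$, and

$$
\|H_y^*c\|_*\le\|g\|\quad\text{whenever } g\in\mathcal H \text{ equals } c\star y\text{ on }U. \tag{2.4}
$$

Thus $H_y$ is closable, and we keep the same symbol for its closure. Define the contractions

$$
P_y=(1+H_y^*H_y)^{-1},\qquad Q_y=(1+H_yH_y^*)^{-1},\qquad G_y=H_yP_y.
$$

For $x\in\mathcal G$,

$$
\langle x,(1-P_y)x\rangle_*=\inf_{z\in\mathcal D}\{\|x-z\|_*^2+\|H_yz\|_2^2\}=\|(1-P_y)x\|_*^2+\|G_yx\|_2^2. \tag{2.5}
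$$

The analogous formula holds for $Q_y$, with the infimum over the domain of $H_y^*$.

When $x=\ell_a$, (2.5) is Li's minimax problem for the unit ball of $\mathcal H$ and the sample kernel $\int_Uy(u+v)y(u'+v)dv$. Its solution is $P_y\ell_a$. Applying this solution to the window moved by $v$ gives $(G_y\ell_a)(v)$, an estimate of the signal at $a+v$.

Fix a real $\chi\in C_c^\infty(\mathbb B(\eta))$ with $\int\chi=1$, and set

$$
\Psi_y(s)=\int\chi(v)\,(G_y\ell_{s-v})(v)\,dv,\qquad s\in\mathbb B(\eta). \tag{2.6}
$$

This defines an element of $L_2(\mathbb B(\eta))$. We use the version given at each $s$ by the upper limit of its averages over $s+\mathbb B(1/n)$.

We next define a score for residuals. Let $\chi_\omega(v)=\chi(v)e^{i\omega\cdot v}$, and extend the operators complex linearly. Choose finitely many real $k_j\in C_c^\infty(\mathbb B(\eta))$ such that the numbers $\int k_jp$ determine $p\in\mathcal P$. Take none if $\mathcal P=\{0\}$. Put $V^2=V_1^2+V_2^2+V_3^2$, where

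$$
\begin{aligned}
V_1(y)^2&=\int_{\mathbb B(2\eta)}\langle\ell_a,(1-P_y)\ell_a\rangle_*\,da,\\
V_2(y)^2&=\int\langle\chi_\omega,(1-Q_y)\chi_\omega\rangle\,w(\omega)\,d\omega,\\
V_3(y)^2&=\sum_j\inf\Big\{\|z-k_j\|_2^2+\|H_yz\|_2^2:\ z\in\mathcal D,\ \int(z-k_j)p=0\text{ for all }p\in\mathcal P\Big\}.
\end{aligned}
$$

All three are finite, and $V_1,V_2\le C$. By Cauchy–Schwarz and (2.5),

$$
\int_{\mathbb B(\eta)}\Psi_y(s)^2ds\le CV_1(y)^2. \tag{2.7}
$$

Let $f_1,f_2,\dots$ be dense in $F$ for the norm $|p|+\|g\|$. Given $y$, let $f^{(n)}$ be the first $f_i$ with $V(y-f_i)\le\inf_jV(y-f_j)+1/n$. Put

$$
\Phi_y(s)=\liminf_n\{f^{(n)}(s)+\Psi_{y-f^{(n)}}(s)\}.
$$

Writing $Y_x=Y(x+\cdot)$, our estimator is

$$
\hat f(t)=\frac1{|\mathbb B(\eta)|}\int_{\mathbb B(\eta)}\Phi_{Y_{t-s}}(s)\,ds, \tag{2.8}
$$

with $\hat f(t)=0$ if the integrand is not integrable.

These maps are jointly measurable in the data and $s$. Indeed, $G_y\ell_a$ is a limit of Galerkin solutions of (2.5). Also, for real $c$,

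$$
\langle c,(1-Q_y)c\rangle=\sup_{z\in\mathcal D}\{2\langle H_yz,c\rangle-\|z\|_*^2-\|H_yz\|_2^2\},
$$

and each extremum over test functions can be restricted to a fixed countable set.

**Lemma 2.1.** *For every $y$ and every filter $q$,*

$$
V(y)^2\le C\Big\{b(q)^2+\int_W(q\star y)^2\Big\}.
$$

*The integral is read as $\infty$ if $q\star y\notin L_2(W)$.*

*Proof.* Assume the integral is finite. Let $u$ equal $q\star y$ on $W$ and 0 elsewhere.

For $V_1$, insert $z=\phi_n*\ell_a*q$ in (2.5), where $\phi_n\ge0$ is an approximate identity supported in $\mathbb B(\eta)$. Then $\|\ell_a-z\|_*\to b(q)$ and $\|H_yz\|_2\le\|u\|_2$.

For $V_2$, use the trial function $c=\chi_\omega*q\in\mathcal D$. On $U$ we have $c\star y=\chi_\omega\star u$. Thus (2.4) gives

$$
\langle\chi_\omega,(1-Q_y)\chi_\omega\rangle\le\int|\hat\chi(\xi-\omega)|^2|1-\hat q(\xi)|^2d\xi+\int|\hat\chi(-\xi-\omega)|^2\frac{|\hat u(\xi)|^2}{w(\xi)}\,d\xi.
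$$

Integrate against $w(\omega)d\omega$ and use (2.2). The result is at most $C\{b(q)^2+\|u\|_2^2\}$.

For $V_3$, take $z=k_j*q$. It satisfies the constraint because $\mathcal P$ is translation invariant. By (2.2), $\|z-k_j\|_2\le Cb(q)$. Finally, $\|H_yz\|_2\le\|k_j\|_1\|u\|_2$. □

**Lemma 2.2.** *Let $H$ be a closed, densely defined operator between Hilbert spaces, let $E$ be bounded, and put $H'=H+E$. Define $P,Q,G$ and $P',Q',G'$ from $H$ and $H'$ as above. Then*

$$
G'-G-E=(Q'-1)EP+E(P-1)-G'E^*G. \tag{2.9}
$$

*Proof.* Given $x$ and $c$, put $z=Px$ and $c'=Q'c$. Then $x=z+H^*Hz$ and $c=c'+H'H'^*c'$. The vector $H'^*c'$ lies in the common domain of $H$ and $H'$, so expansion gives

$$
\langle x,H'^*c'\rangle-\langle Hz,c\rangle=\langle Ez,c'\rangle-\langle Hz,EH'^*c'\rangle.
$$

The case $E=0$, applied to $H'$, shows that $G'^*=H'^*Q'$. The display therefore says that $G'-G=Q'EP-G'E^*G$, which is (2.9). □

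**Lemma 2.3.** *Let $h=p+g$ with $p\in\mathcal P$ and $\|g\|\le2$. If $V(y)\le\rho$ and $V(y+h)\le\rho$, then for every $s\in\mathbb B(\eta)$,*

$$
\Psi_{y+h}(s)=\Psi_y(s)+h(s)+\Delta(s),\qquad|\Delta(s)|\le C(\rho+\rho^2).
$$

*The term $\rho^2$ may be omitted if $\mathcal P=\{0\}$.*

*Proof.* We first bound $p$. In the definitions of $V_3(y)$ and $V_3(y+h)$, choose $z_i$ and $z_j'$ with objective values at most $\rho^2+1$. Their $L_2$ norms are at most $C(1+\rho)$. Moreover,

$$
\iint z_i(u)z_j'(v)h(u+v)\,du\,dv=\int z_i\,H_{y+h}z_j'-\int z_j'\,H_yz_i.
$$

The right side is $O((1+\rho)^2)$. So is the contribution of $g$ to the left side, since $\|g\|_\infty\le C$. By the constraints, the contribution of $p$ equals $\iint k_i(u)k_j(v)p(u+v)\,du\,dv$.

These double integrals determine $p$. If they all vanish, each function $k_i\star p\in\mathcal P$ vanishes, and evaluation at 0 gives $\int k_ip=0$ for all $i$. Hence $|p|\le C(1+\rho)^2$.

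Put $E=H_h$. For each $v$, the functional $z\mapsto(z\star g)(v)$ has norm at most $\|g\|$. The same argument applies to $p$ after multiplication by a smooth cutoff. Thus $E$ is Hilbert–Schmidt, $H_{y+h}=H_y+E$, and

$$
\|E\|_{HS}\le C(|p|+\|g\|)\le C(1+\rho)^2. \tag{2.10}
$$

If $\mathcal P=\{0\}$, the last bound is simply $C$.

Define $M_s:\mathcal G\to L_2(U)$ by $(M_sz)(v)=\chi(v)\langle z,\ell_{s-v}\rangle_*$. This operator depends continuously on $s$ in Hilbert–Schmidt norm. If a Hilbert–Schmidt operator $T$ is written as $(Tz)(v)=\langle z,\tau_v\rangle_*$, then

$$
\langle M_s,T\rangle_{HS}=\int\chi(v)\langle\ell_{s-v},\tau_v\rangle_*\,dv.
$$

In particular $\langle M_s,E\rangle_{HS}=h(s)$.

Use primes for the operators attached to $y+h$. By (2.9), $G'-G$ is Hilbert–Schmidt, and so

$$
\Psi_{y+h}(s)=\Psi_y(s)+\langle M_s,G'-G\rangle_{HS}
$$

almost everywhere. The last term is continuous in $s$, so this holds everywhere for our versions. Thus $\Delta(s)=\langle M_s,G'-G-E\rangle_{HS}$, and (2.9) gives

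$$
|\Delta(s)|\le\|E\|_{HS}\{\|(1-Q')M_s\|_{HS}+\|M_s(1-P)\|_{HS}+\|M_sG^*\|_{HS}\}.
$$

By (2.5),

$$
\|M_s(1-P)\|_{HS}^2+\|M_sG^*\|_{HS}^2=\int\chi(v)^2\langle\ell_{s-v},(1-P)\ell_{s-v}\rangle_*\,dv\le CV_1(y)^2.
$$

The operator $M_sM_s^*$ has kernel $\int\chi_\omega(v)\overline{\chi_\omega(v')}\,w(\omega)d\omega$. Therefore

$$
\|(1-Q')M_s\|_{HS}^2\le\operatorname{tr}\{(1-Q')M_sM_s^*\}=V_2(y+h)^2.
$$

Since $V_1$ and $V_2$ are bounded, $|\Delta(s)|\le C\min(\rho,1)\|E\|_{HS}$. Now apply (2.10). □

Our first theorem involves no probability.

**Theorem 2.1.** *Assume (2.1) and (2.3). For every distribution $\varepsilon$ on $\Omega$ there is a measurable function $X\ge0$ such that, at every admissible $t$,*

$$
\sup_{f\in F}|\hat f(t)-f(t)|\le X(t)+X(t)^2/\delta. \tag{2.11}
$$

*The second term may be omitted if $\mathcal P=\{0\}$. For every bounded Borel set $T$ of admissible points and every filter $q$,*

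$$
\int_TX^2\le C\Big\{|T+\mathbb B(\eta)|\,b(q)^2+\int_{T+I+\mathbb B(7\eta)}(q\star\varepsilon)^2\Big\}. \tag{2.12}
$$

*Proof.* Let $y=f+e$ on $O$, with $f\in F$. The score $V(y-f)$ is upper semicontinuous in $f$. Indeed, by (2.5) and (2.10), each integrand or summand is an infimum of continuous functions of $f$, and the integrands are bounded. Hence $\inf_jV(y-f_j)\le V(e)$.

Apply Lemma 2.3 to $e$, with $h=f-f^{(n)}$ and $\rho=V(e)+1/n$. Letting $n\to\infty$ gives

$$
|\Phi_y(s)-f(s)|\le|\Psi_e(s)|+C\{V(e)+V(e)^2\} \tag{2.13}
$$

for all $f\in F$ and all $s$. The last term is absent if $\mathcal P=\{0\}$.

The class $F$ is translation invariant. We may therefore insert (2.13) in (2.8), which proves (2.11) with

$$
X(t)^2=C\int_{\mathbb B(\eta)}\{\Psi_{\varepsilon_{t-s}}(s)^2+V(\varepsilon_{t-s})^2\}\,ds. \tag{2.14}
$$

Substitute $x=t-s$ and use (2.7) to get

$$
\int_TX^2\le C\int_{T+\mathbb B(\eta)}V(\varepsilon_x)^2dx.
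$$

Lemma 2.1 completes the proof. □

The filter in (2.12) may be chosen after seeing the error path. The supremum over $f$ is taken separately at each $t$, before integration.

Now let $\varepsilon$ be random, with mean zero and spectral measure $\nu$. Thus $E\,\varepsilon(z)^2=\int|\hat z|^2d\nu<\infty$ for test functions $z$. The minimax linear risk from the window $t+I$ is

$$
r^2=\inf_q\Big\{b(q)^2+\int|\hat q|^2d\nu\Big\},
$$

where $q$ ranges over filters.

**Theorem 2.2.** *Assume (2.1) and (2.3). Let $\varepsilon$ be strictly stationary, with mean zero and spectral measure $\nu$. For admissible $t$, the maximum error $D=\sup_{f\in F}|\hat f(t)-f(t)|$ satisfies*

$$
ED\le C(r+r^2/\delta).
$$

*If $\varepsilon$ is Gaussian, then $ED^2\le C(r^2+r^4/\delta^2)$. If $\mathcal P=\{0\}$, then $ED^2\le Cr^2$, whether or not $\varepsilon$ is Gaussian.*

*Proof.* For a filter of finite variance, mollification and Fatou's lemma give

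$$
E\int_W(q\star\varepsilon)^2\le|W|\int|\hat q|^2d\nu.
$$

Hence $EV(\varepsilon)^2\le Cr^2$ by Lemma 2.1. Each $\varepsilon_{t-s}$ has the law of $\varepsilon$, so (2.14) and (2.7) yield $EX(t)^2\le Cr^2$. This proves the first and last assertions.

In the Gaussian case, $Z=\int_W(q\star\varepsilon)^2$ satisfies $EZ^2\le3(EZ)^2$. Thus $EV(\varepsilon)^4\le Cr^4$. Square (2.13) and average over $s$ to obtain the remaining assertion. □

**Example 1.** *Nearly polynomial regression and derivatives.* Take $\Omega=(0,1)$ and $w=(1+\omega^2)^{-m}$, and let $\mathcal P$ be the polynomials of degree below $m$. The class $\{\int_0^1(f^{(m)})^2\le\delta^2\}$ contains the restrictions of $F$. By Sobolev extension, it is contained in the restrictions of the same class with radius $C\delta$. Theorem 2.2 therefore applies to it, and $m=2$ gives (1.2).

For $0<j<m$, apply the theorem to $Y^{(j)}$, with order $m-j$. A measure on the interval $I$ that estimates $f^{(j)}(t)$ with finite maximum bias annihilates polynomials of degree below $j$. After $j$ integrations by parts it becomes a filter applied to $Y^{(j)}$. So the theorem also holds for $f^{(j)}(t)$ and its own minimax linear risk.

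**Example 2.** *Regular spectra.* Suppose that $d\nu=\sigma^2s(\omega)d\omega$, where $s$ is positive and satisfies the inequality (2.1), and that $\sigma\le\delta$. This covers white noise and the autoregressive errors of Li's Examples 2 and 3. Let $\Omega$ be bounded and let $I$ be a neighbourhood of 0. Then $r(I)$ is at most a constant times the root minimax linear risk from the *whole* record. The constant depends on $s$, but not on $\sigma$ or $\delta$.

To see this, let $q$ be a filter on the whole record. Take a smooth $\psi$ supported in $I$ with $\psi(0)=1$. Multiplication by $\psi$ is bounded for Fourier weights satisfying (2.1), and $\ell_0-\psi q=\psi(\ell_0-q)$. Thus $\psi q$ has bias on the ball, and variance, at most constant multiples of those of $q$.

It fails to reproduce $p$ by $(\ell_0-q)(\psi p)=O(|p|\,b(q)/\delta)$. A smooth correction of size $O(b(q)/\delta)$ repairs this, and adds $O(b(q))$ to the root risk. A fixed smooth filter also shows that $r(I)=O(\delta)$. For these errors, then, $\hat f$ attains Li's full-record risk up to a constant, in mean square if the error is Gaussian.

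**Example 3.** *Discrete observations.* Let $y_i=f(i/n)+\varepsilon_i$, $1\le i\le n$, where $\int_0^1f''^2\le\delta^2$. Let $\{\varepsilon_i\}$ be strictly stationary, with mean zero and finite variance. Take $t=j/n$, and let $r_n$ be the root minimax linear risk from the observations in $t+I$. Suppose that $t+2I$ stays a fixed distance from the endpoints. Then, for all large $n$, (1.2) is attainable with $r_n$ in place of $r(I)$ and a constant independent of $n$.

Let $\beta_k$ be the centred cardinal B-spline of degree $k$, and let $\theta$ be uniform on $[-1/2,1/2]$. Form $\sum_i y_i\beta_2(nx-\theta-i)$ on $(3/n,1-3/n)$. Its error part is strictly stationary. Its signal part $f_\theta$ satisfies $\int f_\theta''^2\le\delta^2$, by Jensen's inequality. Each discrete filter applies to this process with the same bias bound and no larger variance.

The bound of Theorem 2.2 is uniform in the signal, so it applies to estimating $f_\theta(x)$. Averaging over $\theta$ gives an estimator of $\sum_if(i/n)\beta_3(nx-i)$. Finally, $f(j/n)$ is a fixed linear combination of the values of this spline at four equally spaced points of $[j/n,(j+1)/n]$.

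## 3 Limits of the Method

In this section $\Omega$ is an interval of length one and the target is $f(0)$. The window $I\subset\Omega$ is a compact interval with 0 in its interior. Unless stated otherwise, the class is $\{\|f''\|_{L_2(\Omega)}\le\delta\}$, and $r(I)$ is defined by (1.1). An estimator $\tilde f$ may be any measurable function of the whole record. Constants may depend on $I$.

**Theorem 3.1.** *Suppose $|I|>1/2$. There is $c>0$ with the following property. For all $\gamma,A>0$ there are two bounded, strictly stationary errors with mean zero and $r(I)\le\gamma$, such that every estimator satisfies*

$$
\Pr\{|\tilde f-f(0)|\ge A/2\}\ge c
$$

*for one of these errors and some constant function $f$.*

*Proof.* Put $L=|I|$, and choose $1<L'<2L$. Call $e^{i\pi kx/L}$ the harmonic of order $k$. The even harmonics form an orthogonal basis of $L_2(I)$, and so do the odd harmonics.

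A narrow symmetric bump reproduces linear functions and has bias below $\gamma/2$. Approximate it in $L_2(I)$ in each of the two bases, preserving its integral and first moment. For some $n$ we obtain two filters with bias at most $\gamma$. One uses only even harmonics with $|k|\le n$, and the other only odd ones.

Choose a smooth real function $e$ of period $2L$ that equals 1 on $[\inf\Omega,\inf\Omega+L']$ and has no harmonics with $|k|\le n$. This is possible because these finitely many harmonics are linearly independent on the rest of a period. Put

$$
e_\pm(x)=\tfrac12\{e(x+L)\pm e(x)\},\qquad\varepsilon_\pm(x)=Ae_\pm(x+\theta),
$$

where $\theta$ is uniform on $[0,2L]$.

The first error contains only even harmonics with $|k|>n$, and the second only odd ones. Each is annihilated by the corresponding filter, so both have $r(I)\le\gamma$.

When $\theta\le L'-1$, we have $\varepsilon_+=A+\varepsilon_-$ on $\Omega$. The laws of the data under $(0,\varepsilon_+)$ and $(A,\varepsilon_-)$ therefore share mass $(L'-1)/(2L)$. Take $c$ to be half of this number. □

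**Theorem 3.2.** *There are $c,C>0$ with the following property. For every $r\ge C\delta$ there are two stationary Gaussian errors with $r(I)\le r$, such that every estimator satisfies*

$$
E|\tilde f-f(0)|\ge cr^2/\delta
$$

*for one of these errors and some linear function $f$.*

*Proof.* Take $\delta=1$, $0<\omega\le1/2$ and $A=\omega^{-4}$. For $j=1,2$ let

$$
\varepsilon_j(x)=\zeta(x)+a\cos j\omega x+b\sin j\omega x.
$$

Here $\zeta$ is a standard Ornstein–Uhlenbeck process, $a$ and $b$ are $N(0,A^2)$, and all three are independent.

Let $\phi$ be a smooth even probability density supported in $I$. The filter $\ell_0+\phi''/\{(j\omega)^2\hat\phi(j\omega)\}$ annihilates the sinusoid. It shows that $r(I)\le C\omega^{-2}$.

Give $f=\alpha+\beta x$ the uniform prior on $|\alpha|,|\beta|\le4A$. On the set

$$
|\alpha|,|\beta|\le2A,\qquad A\le a\le2A,\qquad|b|\le A,
$$

consider the map

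$$
(\alpha,\beta,a,b)\longmapsto(\alpha+3a/4,\ \beta+3\omega b/4,\ a/4,\ b/8).
$$

This set has probability bounded below. The map has Jacobian $1/32$ and does not decrease the joint density.

Use the original parameters with $j=1$ and their images with $j=2$. The two conditional means of $Y$ have the same Taylor polynomial of degree three at 0. Their difference thus has $C^1$ norm at most $CA\omega^4=C$, and hence bounded norm in the reproducing kernel space of $\zeta$. The two conditional laws therefore share mass at least $c$.

The two values of $f(0)$ differ by at least $3A/4$. Integrating, we find that the Bayes risks for $j=1$ and $j=2$ have sum at least $cA$. Choose $\omega$ so that $C\omega^{-2}=r$. □

The last two theorems share a construction. Put $L=|I|/2$, $\lambda_k=2\pi k/L$ and $\tau=N^{-2}$. Sums over $k$ run over $N<k\le2N$. Consider

$$
\varepsilon(x)=\tau\sum(\xi_k\cos\lambda_kx+\xi_k'\sin\lambda_kx),\qquad f_\mu(x)=\tau\mu\sum\cos\lambda_kx. \tag{3.1}
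$$

The coefficients are independent and centred, and $\xi_k,\xi_k'$ have a common variance $s_k^2$. The covariance of $\varepsilon$ is then stationary.

Choose a smooth $\psi$ supported in $I$ with $\sum_j\psi(x+jL)=2/L$. Given numbers $c_k$, put

$$
g=\sum c_k\lambda_k^{-2}\cos\lambda_kx,\qquad q=\ell_0+(\psi g)''.
$$

Integration by parts shows that $q$ has bias $\int\psi gf''$. It sends $\cos\lambda_kx$ to $1-c_k$ and $\sin\lambda_kx$ to 0. For the class $\|f''\|_p\le\delta$, with $1/p+1/p'=1$, it follows that

$$
r(I)\le C\delta\|g\|_{L_{p'}(0,L)}+\tau\Big\{\sum(1-c_k)^2s_k^2\Big\}^{1/2}. \tag{3.2}
$$

**Theorem 3.3.** *For every $M$ there are a number $0<r\le\delta$ and finitely many errors with mean zero, stationary covariance and $r(I)\le r$, such that every estimator satisfies*

$$
\Pr\{|\tilde f-f(0)|\ge Mr\}\ge1/4 \tag{3.3}
$$

*for one of these errors and some $f$ in the class.*

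*Proof.* Put $a=N^{-1/6}$, $\beta=N^{-1/3}$ and $\mu=a\beta/(1-\beta)$. Then $\|f_\mu''\|_2\le C$, and by scaling we may take $\delta$ to be this constant.

Under the first hypothesis, $f=0$ and all coefficients in (3.1) are $\pm a$ with equal probabilities. Taking $c_k=0$ gives $r(I)\le\tau N^{1/3}$.

Under the second hypothesis, $f=f_\mu$ and the error depends on a set $S$ of indices. Keep the $\xi_k'$ as before. For $k\in S$, let $\mu+\xi_k=-a$. For $k\notin S$, let $\mu+\xi_k$ equal $a$ with probability $1/\{2(1-\beta)\}$ and $-a$ otherwise. In the latter case $E\xi_k=0$.

If each index belongs to $S$ independently with probability $\beta$, the resulting mixture is exactly the law of the data under the first hypothesis.

We now adjust the moments, changing each coefficient independently with probability at most $N^{-2}$.

- For $k\notin S$, give $\xi_k$ rare symmetric values that raise its variance from $a^2-\mu^2$ to $a^2$.
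- For $k\in S$, give $\xi_k$ one rare large value that makes its mean zero. Give $\xi_k'$ rare symmetric values that make the two variances equal.

Each $S$ now defines an error of the form (3.1). Retain the sets with $|S|\le2\beta N$. These changes alter the mixture by $o(1)$ in total variation.

With $c_k=1_S(k)$, (3.2) gives $r(I)\le C\tau N^{1/3}$ for every retained set. But $f_\mu(0)\ge\tau N^{1/2}$. The two-point testing bound gives (3.3) for large $N$. □

If $2I\subset\Omega$, Theorem 2.2 applies to the Gaussian errors with these same kernels and gives an error of order $r$.

**Theorem 3.4.** *Let $1<p<2$, and define $r(I)$ for the class $\{\|f''\|_{L_p(\Omega)}\le\delta\}$. Then the conclusion of Theorem 3.3 holds with stationary Gaussian errors.*

*Proof.* We hide the variances in a mixture, as is done in heteroscedastic mean estimation (Liang and Yuan (2020)). Take $\delta=1$, fix $J\ge2$, and put $Z=\sum_{j=1}^J4^j$. Choose the $s_k$ independently, with $\Pr\{s_k=2^j\}=4^j/Z$ for $1\le j\le J$. Given these values, let the coefficients in (3.1) be Gaussian.

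Put $m=Es_k^{-2}=J/Z$ and $c_k=1-s_k^{-2}/m$. The $c_k$ are independent and centred, and $Ec_k^2\le1/m$. Rosenthal's (1970) inequality states that independent centred variables satisfy

$$
E\Big|\sum X_k\Big|^{p'}\le C_p\Big\{\Big(\sum EX_k^2\Big)^{p'/2}+\sum E|X_k|^{p'}\Big\}.
$$

Apply it to $g(x)$. For fixed $J$ and large $N$ the first term dominates, so $E\|g\|_{p'}\le C\tau(N/m)^{1/2}$. The variance in (3.2) has mean $\tau^2N/m$. By Markov's inequality, with probability at least $15/16$,

$$
r(I)\le r:=C\tau(N/m)^{1/2},
$$

where $C$ does not depend on $J$.

Under the mixture, the pairs $(\xi_k,\xi_k')$ are independent with density

$$
\varphi(x)=\frac1{2\pi Z}\sum_{j=1}^J\exp\{-|x|^2/(2\cdot4^j)\},\qquad x\in\mathbb R^2.
$$

We bound its Fisher information $\int|\nabla\varphi|^2/\varphi$ in three regions.

- On $2^i<|x|\le2^{i+1}$, $1\le i<J$, we have $|\nabla\varphi|\le C/(Z|x|)$ and $\varphi\ge c(J-i)/Z$. This annulus contributes at most $C/\{Z(J-i)\}$.
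- On $|x|\le2$, we have $|\nabla\varphi|\le C/Z$ and $\varphi\ge c/Z$. The contribution is at most $C/Z$.
- On $|x|>2^J$, Cauchy–Schwarz bounds the contribution by $(2\pi Z)^{-1}\sum_j\int_{|u|>2^{J-j}}|u|^2e^{-|u|^2/2}du\le C/Z$.

The information is therefore at most $\Lambda=C(\log J)/Z$.

Take $\mu=(16N\Lambda)^{-1/2}$. A shift by $\mu$ changes $\sqrt\varphi$ by at most $\mu\sqrt\Lambda/2$ in $L_2$. The mixture laws for $f=0$ and $f=f_\mu$ are thus within $1/8$ in total variation.

Summation by parts gives

$$
|f_\mu''(x)|\le C\mu\min\{N,\ 1/\operatorname{dist}(x,L\mathbb Z)\},
$$

so $\|f_\mu''\|_p\le C\mu N^{1/p'}$. Since $p'>2$, the function $f_\mu$ belongs to the class for large $N$. Also $r\le1$ for large $N$.

After discarding the variance patterns with $r(I)>r$, the two testing error probabilities still have sum at least $3/4$. Finally,

$$
f_\mu(0)/r\ge c(m/\Lambda)^{1/2}\ge c(J/\log J)^{1/2}.
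$$

Choose $J$ large, and then $N$ large. □

**Remark.** The radius $\delta$ cannot also be learned in this generality. Suppose that one estimator satisfied (1.2) for every $\delta$. Taking $\varepsilon=0$ shows that it returns $Y(t)$ on every smooth path. It then fails for a sinusoidal error with uniform phase and large amplitude.

We have not treated endpoints, the best value of $C$, or efficient minimization of the score $V$. The errors in Theorem 3.1 are not Gaussian, and we do not know whether one half is also the critical fraction for Gaussian errors. The case $p>2$ remains open.
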